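\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\NB}{\mathbf{NB}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Span}{\operatorname{Span}}

\title{Differentially Private DBSCAN with the Optimal Ratio 3\\
and Near-Optimal Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the best approximation ratio for DBSCAN under pure
differential privacy (DP). Qiu and Yi showed that privately released cluster
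spans cannot have ratio below $3$. They achieved ratio $3+\eta$ in $d$
dimensions, with an additive error that grows like $(\sqrt d/\eta)^d$. We
achieve ratio exactly $3$, on arbitrary real-valued inputs, with additive error
\[
O\Big(\tfrac1\eps\big(d\log\tfrac{2d}{\alpha}+\log\tfrac1\beta
+\min\{2^{O(d)},\,d\log^2 n\}\big)\Big),
\]
where $\alpha$ is the radius, $\beta$ the failure probability and $n$ a bound on
the number of points. We also prove a lower bound of the same form, whose last
term is $\min\{2^{\Omega(d)},d\log n\}$. Our main tool converts a non-private
algorithm that tracks a changing dataset with few possible output histories into
a pure-DP mechanism. The resulting mechanisms are information-theoretic. In
constant dimensions, we obtain ratio $3$ and the optimal error in polynomial
time.
\end{abstract}

\section{Introduction}

\subsection{DBSCAN}

DBSCAN~\cite{EKSX} clusters a dataset by joining its dense parts. The input $P$
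is a finite multiset of locations in $\LL=[0,1]^d$. The parameters are a radius
$\alpha\in(0,1)$ and an integer $m\ge1$, usually called MinPts. Write
$\B(l,r)=\{l'\in\LL:\|l-l'\|<r\}$ for the open Euclidean ball. A point $p\in P$
is a \emph{core point} if $|P\cap\B(p,\alpha)|\ge m$. Join two core points when
their distance is below $\alpha$. The connected components are the
\emph{clusters}, and we denote their collection by $\mathcal C(\alpha,m)$.

\subsection{Approximate DBSCAN under Differential Privacy}

Qiu and Yi~\cite{QY} showed that useful cluster labels cannot be released
privately, and proposed to release the parts of space that the clusters occupy.
For a cluster $C$ formed with radius $r$, let
$\Span(C)=\bigcup_{p\in C}\B(p,r)$. Their notion of accuracy adapts the sandwich
guarantee of Gan and Tao~\cite{GT}.

\begin{definition}[Approximate Spans~\cite{QY}]\label{def:span}
Let $0\le\tau<m$. The members of a collection $\mathcal S$ of subsets of $\LL$
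are \emph{$(\rho,\tau)$-approximate spans} if
\begin{enumerate}
\item every $C_1\in\mathcal C(\alpha,m)$ lies in some $S\in\mathcal S$, and
\item every $S\in\mathcal S$ lies in $\Span(C_2)$ for some
$C_2\in\mathcal C(\rho\alpha,m-\tau)$.
\end{enumerate}
A mechanism is \emph{$(\rho,\tau;\beta)$-accurate} if it returns such a
collection with probability at least $1-\beta$.
\end{definition}

The main theorem of~\cite{QY} gives, for $0<\eta\le4$ and $m>\tau$, an $\eps$-DP
mechanism that is $(3+\eta,\tau;\beta)$-accurate with
\begin{equation}\label{eq:qy}
\tau=O\bigg(\Big(1+\frac{8\sqrt d}{\eta}\Big)^d\cdot
\frac d\eps\log\frac d{\alpha\beta}\bigg).
\end{equation}
For $\eps\le1$ and $\beta=0.1$, they also prove the lower bounds $\rho\ge3$ and
$\tau=\Omega(\frac1\eps\log\frac1{\rho\alpha})$. We know of no published
improvement of these bounds.

Two gaps remain. The bound~\eqref{eq:qy} diverges as $\eta\to0$, so it does not
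say whether ratio $3$ is attainable, even on a line. It is also
superexponential in $d$ for every $\eta$, while the lower bound does not grow
with $d$.

The difficulty in closing both gaps at once is that ratio $3$ leaves no room for
rounding. Take two dense spots at distance just below $3\alpha$. Two extra
points would make them one cluster, so a private mechanism must often join them.
At distance exactly $3\alpha$, it must keep them apart. Hence the input cannot
be snapped to any fixed grid, and mechanisms for finite universes do not apply
directly.

\subsection{Our Contributions}

Throughout, $0<\eps\le1$ and $0<\beta\le1/2$. The integer $n\ge2$ is a public
upper bound on $|P|$. It is used only for accuracy; privacy holds for all
inputs. We abbreviate
\[
\Lambda=d\log\frac{2d}\alpha+\log\frac1\beta .
\]

\paragraph{(1) The optimal ratio with error nearly linear in $d$
(Sections~\ref{sec:upper} and~\ref{sec:low})}
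Our main result improves both parameters of~\eqref{eq:qy}.

\begin{theorem}[Main Theorem]\label{thm:main}
There is a value
\[
\tau=O\Big(\frac1\eps\big(\Lambda+\min\{2^{O(d)},\,d\log^2n\}\big)\Big)
\]
such that, for every $m>\tau$, some $\eps$-DP mechanism for
$(\alpha,m)$-DBSCAN is $(3,\tau;\beta)$-accurate on all datasets of at most $n$
points.
\end{theorem}

\paragraph{(2) Nearly matching lower bounds (Section~\ref{sec:lower})}
For $\alpha$ and $\beta$ below small constants and $n$ at least polynomial in
$d$ and $\tau$, any such guarantee needs
$\tau+1=\Omega(\frac1\eps(\Lambda+\min\{2^{\Omega(d)},d\log n\}))$. So the term
$\Lambda$ is optimal, and Theorem~\ref{thm:main} is tight in constant
dimensions. It is tight within a factor $O(\log n)$ once
$d\ge C\log\log n$, for a large constant $C$. The minimum is unavoidable: at
ratio $3$, a bound that does not depend on $n$ must be exponential in $d$.

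\paragraph{(3) Pure DP from tracking (Section~\ref{sec:link})}
Consider a deterministic algorithm that keeps a correct answer under insertions
and deletions. We show that if it changes its answer rarely and has few possible
histories, then the static problem has a pure-DP mechanism. The reduction never
counts datasets, which is why it can handle real coordinates.

\paragraph{(4) Polynomial time in low dimensions (Section~\ref{sec:low})}
We claim no running time for Theorem~\ref{thm:main}. A simpler mechanism has
ratio $3$, error $\frac{2^{O(d)}}\eps\log\frac1{\alpha\beta}$ and expected time
$2^{O(d)}n^3$. For constant $d$, both its ratio and its error are optimal. It is
slower than the mechanism of~\cite{QY}, which takes linear time for constant $d$
and $\eta$.

\subsection{Other Related Work}

Private counting in high-dimensional balls is studied in~\cite{AIMN,ABS}, with
slack in the radius and error polynomial in $n$. The PREM
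mechanism~\cite{PREM} answers counting queries on a finite universe with
relative error. Its additive error is polylogarithmic under approximate DP, and
of order $\sqrt n$ under pure DP.

Our reduction is an instance of the exponential mechanism~\cite{MT}. Its closest
relatives are the inverse sensitivity mechanism~\cite{AD} and the transcript
envelope of Fitzsimons~\cite{Fit}, who obtained the square-root rate for pure-DP
query release (Zou~\cite{Zou} later achieved this rate efficiently). Both
discount an output by the distance to a dataset that explains it. We instead
charge for a whole history of updates, and reward long outputs. Keeping an
answer valid with little communication is the subject of online
tracking~\cite{YZ}. Small samples~\cite{BLR} and mistake bounds~\cite{RR,HR} are
classical tools of private query release, and we use both. Private covering and
$k$-median selection go back to Gupta et al.~\cite{GLMRT}.

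\section{Preliminaries}

Two datasets are neighbors if one is the other plus a single point. A mechanism
$\M$ is $\eps$-DP if $\Pr[\M(P)\in O]\le e^\eps\Pr[\M(P')\in O]$ for all
neighbors $P,P'$ and all events $O$. We use post-processing, adaptive
composition, group privacy and the Laplace mechanism as in~\cite{DR}. Points are
always counted with multiplicity.

\begin{theorem}[Exponential Mechanism~\cite{MT}]\label{thm:em}
Let $o$ range over a fixed countable set, and let $f(P,o)$ change by at most
$\Delta$ between neighbors. If the weights $\exp(\eps f(P,o)/2\Delta)$ have a
finite sum for every $P$, then sampling $o$ in proportion to them is $\eps$-DP.
\end{theorem}

\begin{theorem}[Sign Patterns~\cite{War,GJ}]\label{thm:warren}
Let $k\ge v$. A list of at most $k$ real polynomials of degree at most $2$ in
$v$ variables takes at most $(16ek/v)^v$ different vectors of signs in
$\{-,0,+\}$.
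\end{theorem}

We also use that a ball of radius $r$ in $\mathbb R^d$ has volume at most
$(r\sqrt{2\pi e/d})^d$.

\section{Approximate Spans from Graphs}

In this section, we reduce the release of spans to the release of a graph. Call
two locations \emph{close} if their distance is below $3\alpha$. A \emph{region}
is a subset of $\LL$ in which every two locations are close. A \emph{relaxed
core point} is a core point of $P$ for the parameters $(3\alpha,m-\tau)$. If a
region holds at least $m-\tau$ points of $P$, all of them are relaxed core
points. Our graphs are undirected and may have loops.

\begin{lemma}\label{lem:graph}
Let $G$ be a graph whose vertices are regions. Suppose that:
\begin{enumerate}
\item[(G1)] Each core point $x$ can be assigned a vertex $V(x)\ni x$, so that
$V(x)V(y)$ is an edge for all core points $x,y$ with $\|x-y\|<\alpha$, including
$x=y$.
\item[(G2)] For each edge $VV'$, there are close relaxed core points $p\in V$
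and $q\in V'$, possibly equal.
\end{enumerate}
For each component of $G$ that has an edge, take the union of its regions. These
unions are $(3,\tau)$-approximate spans.
\end{lemma}

\begin{proof}
By (G1), the regions assigned to the points of one cluster lie in one component,
which has an edge. This gives the first condition of Definition~\ref{def:span}.

Now fix a component with an edge. By (G2), each of its regions $V$ contains a
relaxed core point $p$, and then $V\subseteq\B(p,3\alpha)$. The relaxed core
points in one region are pairwise close, and (G2) connects them across edges.
Thus they all belong to one $C_2\in\mathcal C(3\alpha,m-\tau)$, and the union
lies in $\Span(C_2)$.
\end{proof}

Our first regions come from a grid, as in~\cite{GT,QY}. Partition $\LL$ into a
set $\X$ of cubical cells of side $1/\lceil3\sqrt d/\alpha\rceil$. Each cell has
diameter at most $\alpha/3$ and side at least $\alpha/(4\sqrt d)$, so
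$|\X|\le(4\sqrt d/\alpha)^d$. Two cells, possibly equal, are \emph{adjacent} if
they contain locations at distance below $\alpha$. Let $\NB(X)$ be the union of
the cells adjacent to $X$. It contains $\B(x,\alpha)$ for every $x\in X$.

Every location of $\NB(X)$ is at distance below
$\alpha/6+\alpha+\alpha/3=3\alpha/2$ from the center of $X$. Hence $\NB(X)$ is a
region. Comparing volumes, it consists of at most
$(6\sqrt{2\pi e})^d\le\kappa:=25^d$ cells.

\section{Lower Bounds}\label{sec:lower}

In this section, we bound the smallest density threshold at which ratio $3$ is
possible. A guarantee that holds for all $m>\tau$, as~\eqref{eq:qy} and
Theorem~\ref{thm:main} do, holds for $m=\lfloor\tau\rfloor+1$. So the bound on
$m$ below is also a bound on $\tau+1$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let
$\alpha\le1/26$, $\beta\le0.1$, $\tau<m$ and $n\ge(dm)^2$. If an $\eps$-DP
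mechanism $\M$ for $(\alpha,m)$-DBSCAN is $(3,\tau;\beta)$-accurate on all
datasets of at most $n$ points, then
\[
m\ge\frac c\eps\big(\Lambda+\min\{2^{cd},\,d\log n\}\big).
\]
\end{theorem}

We prove the two terms separately, under the hypotheses of the theorem. The
first extends the one-dimensional packing argument of~\cite{QY}; see
also~\cite{HT}.

\begin{lemma}\label{lem:lb1}
$\eps m=\Omega(\Lambda)$.
\end{lemma}

\begin{proof}
Take a maximal set of locations with pairwise distances at least $3\alpha$. The
balls of radius $3\alpha$ around them cover $\LL$, so their number is
$N\ge(\sqrt d/(13\alpha))^d$. For each such location $l$, let $O_l$ be the event
that the spans cover $l$ and none of the others. These events are disjoint.

On $m$ copies of $l$, the event $O_l$ has probability at least $0.9$. By group
privacy, it has probability at least $0.9e^{-\eps m}$ on the empty dataset.
There, a correct output has no spans. Thus $\beta\ge0.9Ne^{-\eps m}$, and the
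claim follows from $\alpha\le1/26$ and $\beta\le0.1$.
\end{proof}

For the second term, we encode many bits in the position of a single dense spot.
Each bit determines whether the spot is close to one of many surrounding
clusters. We then use a mutual information argument of the kind used
in~\cite{De}.

\begin{lemma}\label{lem:lb2}
If $d$ exceeds an absolute constant, then
$\eps m=\Omega(\min\{e^{d/192},d\log n\})$.
\end{lemma}

\begin{proof}
Measure lengths in units of $\alpha$, and put the origin at the center of $\LL$.
All points below have norm less than $4$, so they lie in $\LL$.

Let $s=\lfloor d/4\rfloor$. Split $\mathbb R^d$ orthogonally into $s$ planes, a
line with unit vector $e_0$, and a subspace of dimension $d'\ge d/3$. The last
subspace contains $K=\lfloor e^{d/192}\rfloor$ unit vectors with pairwise inner
products at most $1/4$. Indeed, two random normalized sign vectors violate this
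with probability at most $e^{-d'/32}\le e^{-d/96}$, and there are fewer than
$K^2$ pairs. Put
\[
k=\big\lfloor\min\{K/s,\tfrac14\log_2n\}\big\rfloor\ge2,\qquad M=2^k .
\]
Name $sk$ of these vectors $u_{i,r}$, for $i\in[s]$ and $r\in[k]$.

\textbf{The datasets.} For $0\le j<M$, let $\theta_i(j)$ be the unit vector at
angle $2\pi j/M$ in plane $i$. For $a\in\{0,\dots,M-1\}^s$, define
\[
c_a=\frac1{3\sqrt s}\sum_{i}\theta_i(a_i),\qquad
q_{i,r,j}=\frac13\theta_i(j)+Ru_{i,r},\qquad
R^2=9-\frac29+\frac2{9\sqrt s}\cos\frac{2\pi}M .
\]
The \emph{leaf} $(i,r)$ consists of $m$ copies of $q_{i,r,j}$ for each $j$ whose
$r$-th bit is $1$. Let $P_0$ consist of all leaves and one copy of $o=e_0/2$.
Let $P_a$ be $P_0$ plus $m$ copies of $c_a$. Then
\[
|P_a|+2\le m(skM/2+4)\le mdM^2\le md\sqrt n\le n .
\]

Since $M\ge4$, we have $R^2\ge9-2/9$. Each leaf has diameter at most $2/3$, and
points of different leaves have squared distance at least $\frac32R^2>9$. Also
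$\|o-c_a\|^2=\frac14+\frac19<1$, while
$\|o-q_{i,r,j}\|^2=\frac14+\frac19+R^2>9$. Finally,
\[
\|c_a-q_{i,r,j}\|^2
=9+\frac2{9\sqrt s}\Big(\cos\frac{2\pi}M-\cos\frac{2\pi(a_i-j)}M\Big),
\]
which is below $9$ if and only if $j=a_i$.

\textbf{Reading one bit.} Fix a point $q^*$ of leaf $(i,r)$, and let
$Y_{i,r}\in\{0,1\}$ indicate that some span contains both $o$ and $q^*$. Let
$a_{i,r}$ be the $r$-th bit of $a_i$.

Suppose $a_{i,r}=0$. Then no point of the leaf is close to a point of $P_a$
outside it. A cluster of radius $3$ whose span contains $q^*$ must therefore lie
within the leaf, and its span misses $o$. So $\Pr[Y_{i,r}=1]\le0.1$ on $P_a$.

Suppose $a_{i,r}=1$. Add to $P_a$ the two points $x,y$ that trisect the segment
from $c_a$ to $q_{i,r,a_i}$. Then $o,c_a,x,y,q_{i,r,a_i},q^*$ are core points,
and consecutive ones are at distance below $1$. On this dataset
$\Pr[Y_{i,r}=0]\le0.1$. Group privacy gives
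$\Pr[Y_{i,r}=1]\ge1-0.1e^2>0.26$ on $P_a$.

\textbf{Counting information.} Choose $a$ uniformly and run $\M$ on $P_a$. Given
either value of $a_{i,r}$, the law of $Y_{i,r}$ is at total variation distance
at least $0.08$ from its unconditional law. Pinsker's inequality gives
$I(a_{i,r};Y_{i,r})\ge2(0.08)^2$. The bits of $a$ are independent, so the whole
vector $Y$ satisfies $I(a;Y)\ge0.01\,sk$.

On the other hand, $I(a;Y)$ is at most the average divergence of the law of $Y$
on $P_a$ from its law on $P_0$. By group privacy, this is at most $\eps m$.
Hence $\eps m\ge0.01\,sk$.
\end{proof}

When $d$ is bounded by a constant, the second term of Theorem~\ref{thm:lower} is
$O(1)$ and is absorbed by the first. So the two lemmas prove the theorem.

\section{DP-DBSCAN on a Link Graph}\label{sec:upper}

In this section, we obtain ratio $3$ with
$\tau=O(\frac1\eps(\Lambda+d\log^2n))$. The mechanism has three private steps.
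The first finds an area in which every input point is a relaxed core point. The
second finds $n^{O(1)}$ regions that represent all dense balls. The third
decides which regions to join, and it alone needs exact distances. We state its
guarantee now and prove it in Section~\ref{sec:link}.

Let $V,V'$ be regions, possibly equal, and let $Q$ be a dataset. A \emph{link}
of the pair $VV'$ consists of close points $p\in Q\cap V$ and $q\in Q\cap V'$,
possibly equal. The pair is \emph{$h$-strong} if there are $A\subseteq Q\cap V$
and $A'\subseteq Q\cap V'$, each of size at least $h$, such that every point of
$A$ is close to every point of $A'$. The multisets $A$ and $A'$ may overlap.

\begin{theorem}[Link Graph]\label{thm:link}
For all $n$ and $N$ there is a value
$h=O(\frac1\eps(d\log^2(nN)+\log\frac1\beta))$ with the following property. For
every public family $\V$ of at most $N$ balls of radius $3\alpha/2$, some
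$\eps$-DP mechanism maps a dataset $Q$ to a graph on $\V$. If $|Q|\le n$, then
with probability at least $1-\beta$ every $h$-strong pair is an edge and every
edge has a link.
\end{theorem}

Take $h$ from this theorem with $N=(2n)^{70}$, and set
\[
t=\frac2\eps\ln\frac{|\X|}\beta,\qquad H=\max\{600t,15h\},\qquad\tau=H+2t .
\]
Assume $m>\tau$. For $\A\subseteq\X$, let $U(\A)=\bigcup_{X\in\A}\NB(X)$, and
let $Z(\A)$ be the set of centers of the cells in $\A$. Each private step of
Algorithm~\ref{algo} uses the parameters $\eps$ and $\beta$; we rescale them at
the end.

\begin{algorithm}[htbp]
\caption{DP-DBSCAN with Ratio 3}\label{algo}
\begin{algorithmic}[1]
\State Sample $\A_1\subseteq\X$ by the exponential mechanism with $\Delta=1$ and
score
\[ f_1(P,\A)=|P\cap U(\A)|-(m-H-t)|\A|. \]
\State If $\A_1=\emptyset$ or $|\A_1|>n$, return no spans. Otherwise let
$Q=P\cap U(\A_1)$.
\State Sample $\A_2\subseteq\X$ by the exponential mechanism with $\Delta=9/4$
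and score
\[ f_2(Q,\A)=-\sum_{p\in Q}\ \min_{z\in Z(\A_1\cup\A)}
\frac{\|p-z\|^2}{\alpha^2}-3t|\A|. \]
\State If $|\A_2|>n$, return no spans. Call the members of $Z(\A_1\cup\A_2)$
\emph{anchors}.
\State $\V\gets\{\B(v,3\alpha/2): v$ is an average of $70$ anchors, with
repetition allowed$\}$.
\State Compute a graph $G$ on $\V$ from $Q$ by Theorem~\ref{thm:link}.
\State Return the spans that Lemma~\ref{lem:graph} forms from $G$.
\end{algorithmic}
\end{algorithm}

The value $\Delta=9/4$ is valid because every location of $U(\A_1)$ is within
$3\alpha/2$ of $Z(\A_1)$. The first two private steps choose among $2^{|\X|}$
sets, so the usual utility bound for the exponential mechanism is too weak. We
only need local optimality, which is much cheaper.

\begin{lemma}\label{lem:local}
Sample $\A\subseteq\X$ by the exponential mechanism with score $f$ and
sensitivity $\Delta$. With probability at least $1-\beta$, adding or removing
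any one cell raises the score by less than $\Delta t$.
\end{lemma}

\begin{proof}
Fix $X\in\X$. The map $\A\mapsto\A\triangle\{X\}$ is a bijection. If it raises
the score of $\A$ by at least $\Delta t$, then the probability of $\A$ is at
most $e^{-\eps t/2}=\beta/|\X|$ times that of its image. Sum over these $\A$,
and then over $X$.
\end{proof}

\subsection{An Area of Relaxed Core Points}

\begin{lemma}\label{lem:area}
Suppose $\A_1$ satisfies the conclusion of Lemma~\ref{lem:local}, and let
$Q=P\cap U(\A_1)$. Then $|\A_1|\le|P|$, every point of $Q$ is a relaxed core
point, and $|Q\cap\B(x,\alpha)|\ge H$ for every core point $x$ of $P$.
\end{lemma}

\begin{proof}
Consider removing a cell $X\in\A_1$. By local optimality, more than
$m-H-2t=m-\tau>0$ points of $P$ lie in $\NB(X)$ and in no other selected
neighborhood. This gives the first claim. As $\NB(X)$ is a region, it also gives
the second.

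For every cell $X$, fewer than $m-H$ points of $P$ lie in
$\NB(X)\setminus U(\A_1)$. This is trivial for $X\in\A_1$, and otherwise follows
by considering the addition of $X$. Apply it to the cell of a core point $x$,
whose neighborhood contains $\B(x,\alpha)$.
\end{proof}

\subsection{Polynomially Many Regions}

The error in Theorem~\ref{thm:link} depends on the number of regions, and a grid
would supply exponentially many in $d$. Averages of anchors avoid this. The
proof uses Maurey's sampling argument~\cite{Pis}.

\begin{lemma}\label{lem:regions}
Suppose $\A_2$ satisfies the conclusion of Lemma~\ref{lem:local}. Then
$|\A_2|\le|Q|$. Moreover, if $x\in\LL$ and $S=Q\cap\B(x,\alpha)$ has at least
$600t$ points, then some $V\in\V$ contains $x$ and at least $|S|/15$ points of
$S$.
\end{lemma}

\begin{proof}
Measure lengths in units of $\alpha$. Fix a nearest anchor $z(p)$ for each
$p\in Q$. The center of each cell in $\A_2$ equals $z(p)$ for some $p$, since
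otherwise removing that cell would gain $3t>9t/4$. So $|\A_2|\le|Q|$. Local
optimality also shows that making any cell center an anchor lowers the sum of
squared distances by less than $3t+9t/4<6t$.

Let $p$ be uniform in $S$, and put $\mu=\E p$ and $\sigma^2=\E\|p-\mu\|^2$. Then
\begin{equation}\label{eq:var}
\|x-\mu\|^2+\sigma^2=\E\|p-x\|^2<1 .
\end{equation}
Some cell center $g$ is within $1/6$ of $\mu$. Making it an anchor lowers the
sum by at least $\sum_{p\in S}(\|p-z(p)\|^2-\|p-g\|^2)$. Therefore
\[
\nu^2:=\E\|p-z(p)\|^2\le\sigma^2+\frac1{36}+\frac{6t}{|S|}\le\sigma^2+0.04 .
\]
It follows that $\|\E z(p)-\mu\|^2\le\nu^2$ and
$\E\|z(p)-\mu\|^2\le2\nu^2+2\sigma^2\le4.08$. The average $v$ of $70$
independent copies of $z(p)$ thus satisfies
\[
\E\|v-\mu\|^2\le\nu^2+\frac{4.08}{70}\le\sigma^2+0.1 .
\]
Fix an outcome with $\|v-\mu\|^2\le\sigma^2+0.1$, and let $V=\B(v,3/2)$.
By~\eqref{eq:var},
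\[
\|x-v\|^2\le2\|x-\mu\|^2+2\|v-\mu\|^2<2.2<9/4,
\]
so $x\in V$. Also $\E\|p-v\|^2=\sigma^2+\|v-\mu\|^2<2.1$. By Markov's
inequality, $p\notin V$ with probability at most $2.1/2.25=14/15$.
\end{proof}

\subsection{Merge Regions into Spans}

\begin{theorem}[High Dimensions]\label{thm:high}
There is a value $\tau=O(\frac1\eps(\Lambda+d\log^2n))$ such that, for every
$m>\tau$, some $\eps$-DP mechanism is $(3,\tau;\beta)$-accurate on all datasets
of at most $n$ points.
\end{theorem}

\begin{proof}
For fixed $\A_1$, neighboring inputs $P$ give equal or neighboring datasets $Q$.
The stopping rules and the family $\V$ depend only on $\A_1$ and $\A_2$, and
$|\V|\le(2n)^{70}$. By composition, Algorithm~\ref{algo} is $3\eps$-DP.

Let $|P|\le n$. With probability at least $1-3\beta$, every private step that is
run meets its guarantee. Assume this. Then $|\A_1|,|\A_2|\le n$. If
$\A_1=\emptyset$, Lemma~\ref{lem:area} shows that there are no core points, and
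the empty output is correct. Otherwise we check the hypotheses of
Lemma~\ref{lem:graph}.

By Lemmas~\ref{lem:area} and~\ref{lem:regions}, each core point $x$ has a region
$V(x)\ni x$ for which $A_x=Q\cap\B(x,\alpha)\cap V(x)$ has at least $h$ points.
If $x,y$ are core points with $\|x-y\|<\alpha$, every point of $A_x$ is close to
every point of $A_y$. So $V(x)V(y)$ is $h$-strong and is an edge, which is (G1).
Every edge has a link in $Q$, and the points of $Q$ are relaxed core points,
which is (G2).

Finally, replace $(\eps,\beta)$ by $(\eps/3,\beta/3)$. The bound on $\tau$
follows from $t=O(\Lambda/\eps)$ and $\log N=O(\log n)$.
\end{proof}

\section{A Pure-DP Link Graph}\label{sec:link}

A single point can take part in links of very many pairs, so we cannot afford
independent noise for each pair. We prove Theorem~\ref{thm:link} by solving a
dynamic problem that involves no privacy.

\subsection{From Tracking to Privacy}

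Fix a capacity $n\le\infty$. An \emph{update sequence} $\sigma$ is a finite list
of insertions and deletions of single points. It starts from the empty dataset,
deletes only points that are present, and never holds more than $n$ points. Let
$P_\sigma$ be its final dataset. A \emph{tracker} is a deterministic rule that
reads the updates in order and appends entries to a \emph{log}. Write
$L(\sigma)$ for the log after $\sigma$, and $|L(\sigma)|$ for its number of
entries. If $\sigma'$ extends $\sigma$, then $L(\sigma)$ is a prefix of
$L(\sigma')$. The tracker's time and memory are unrestricted.

\begin{theorem}[Tracking]\label{thm:track}
Suppose that a tracker satisfies the following, for some
$b\ge\frac4\eps\ln\frac2\beta$ and some finite $\Gamma$.
\begin{enumerate}
\item[(T1)] $|L(\sigma)|\le|\sigma|/b$ for every $\sigma$.
\item[(T2)] For every $T$, the sequences of length $T$ produce at most
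$\Gamma e^{\eps T/8}$ different logs.
\end{enumerate}
Then some $\eps$-DP mechanism, on every $P$ with $|P|\le n$, returns with
probability at least $1-\beta$ a log $L(\sigma)$ with $P_\sigma=P$.
\end{theorem}

\begin{proof}
By (T2), the set of all possible logs is countable. For a possible log $o$ and
any dataset $P$, define
\[
D(P,o)=\min_{\sigma:\,L(\sigma)=o}\big(|\sigma|+|P_\sigma\triangle P|\big),
\qquad w_P(o)=(2/\beta)^{|o|}\,e^{-\eps D(P,o)/2}.
\]
The mechanism samples $o$ in proportion to $w_P(o)$.

\textbf{Privacy.} Let $T_o$ be the length of a shortest sequence with log $o$.
Then $D(P,o)\ge T_o$, and (T1) gives $(2/\beta)^{|o|}\le e^{\eps T_o/4}$. By
(T2),
\[
\sum_ow_P(o)\le\sum_{T\ge0}\Gamma e^{\eps T/8}e^{-\eps T/4}<\infty .
\]
The function $D(\cdot,o)$ has sensitivity $1$, and $(2/\beta)^{|o|}$ does not
depend on $P$. So Theorem~\ref{thm:em} applies.

\textbf{Accuracy.} Call $o$ \emph{stale} if no sequence ending at $P$ has log
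$o$. Given a stale $o$, choose $\sigma$ attaining $D(P,o)$. Extend it to a
sequence $\sigma'$ ending at $P$, by first deleting $P_\sigma\setminus P$ and
then inserting $P\setminus P_\sigma$. This respects the capacity. Put
$\phi(o)=L(\sigma')$.

Since $o$ is stale, it is a proper prefix of $\phi(o)$. Moreover
$D(P,\phi(o))\le|\sigma'|=D(P,o)$. Hence
\[
w_P(o)\le(\beta/2)^{|\phi(o)|-|o|}\,w_P(\phi(o)).
\]
A log has at most one prefix of each length. Grouping the stale logs by their
image under $\phi$, we get
\[
\sum_{o\text{ stale}}w_P(o)\le\sum_{o'}w_P(o')\sum_{j\ge1}(\beta/2)^j
\le\beta\sum_{o'}w_P(o').\qedhere
\]
\end{proof}

\subsection{Tracking Links}

For a fixed update sequence, the links within a sparse random sample give a
mostly correct graph at all times. The sampled points have real coordinates, but
Theorem~\ref{thm:warren} limits the number of graph histories they can produce.
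Our tracker treats these histories as experts and follows their weighted
majority~\cite{LW}. Its own history is then determined by the few places where
the majority had to be corrected.

\begin{proof}[Proof of Theorem~\ref{thm:link}]
We build a tracker of capacity $n$, with an integer $b\ge1$ to be chosen later.
After every $b$-th update there is a \emph{checkpoint}, at which the tracker
appends one graph on $\V$. A \emph{phase} consists of $nb$ updates, and so has
$n$ checkpoints. A \emph{position} $(i,VV')$ consists of a checkpoint number
$i\in[n]$ and an unordered pair of regions, possibly equal. There are at most
$nN^2$ positions.

Call a pair \emph{weak} if deleting at most $b$ points destroys all its links. A
position \emph{requires $1$} if its pair is $30b$-strong at its checkpoint, and
\emph{requires $0$} if its pair is weak there. No position requires both.

\textbf{Experts.} Take any locations $z_1,\dots,z_{2n}\in\LL$ and any intervals
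$I_1,\dots,I_{2n}\subseteq[n]$, possibly empty. They define a table of bits
indexed by positions: the bit at $(i,VV')$ says whether $VV'$ has a link in
$\{z_j:i\in I_j\}$. Let $\F$ be the set of all tables that arise in this way.

A table is determined by the intervals and by the signs of the polynomials
\[
\|z_j-z_{j'}\|^2-9\alpha^2\qquad\text{and}\qquad\|z_j-v\|^2-9\alpha^2/4,
\]
where $v$ ranges over the centers of the balls in $\V$. These are at most
$2nd(n+N)$ quadratic polynomials in $2nd$ variables. By
Theorem~\ref{thm:warren},
\begin{equation}\label{eq:experts}
|\F|\le(n^2+1)^{2n}\big(16e(n+N)\big)^{2nd}.
\end{equation}

\textbf{The tracker.} At the start of each phase, give every table weight $1$.
At a checkpoint, go through its positions in a fixed order. At each position,
compute the weighted majority of the tables, with ties going to $0$. If the
position requires the opposite bit, we call it a \emph{mistake}. In that case,
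use the required bit, and halve the weight of every table that disagrees with
it. Otherwise use the majority bit and change no weights. The bits used form the
graph that is appended.

\textbf{Few mistakes.} Fix an update sequence and one of its phases, possibly
incomplete. This fixes the requirements and the mistakes. Let $M$ be the number
of mistakes in the phase.

Treat each point present at the start of the phase, and each insertion during
it, as a separate item. Each deletion removes one item. There are at most
$n+nb\le2nb$ items, and each is present at an interval of checkpoints. Sample
each item independently with probability $1/(10b)$. The expected sample size is
at most $n/5$, so it exceeds $2n$ with probability at most $0.1$. If it does
not, the sampled items and their intervals define a table in $\F$, after padding
with empty intervals. If it does, take an arbitrary table.

Consider a position that requires $1$, as witnessed by $A$ and $A'$. The sample
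has a link there unless it misses $A$ or $A'$, which has probability at most
$2e^{-3}<0.1$. For a position that requires $0$, some set of at most $b$ items
meets every link. The sample includes one of them with probability at most
$0.1$. Thus the random table violates each requirement with probability at most
$1/5$.

By averaging, some table is wrong at no more than $M/5$ of the mistakes. Its
final weight is at least $2^{-M/5}$. Each mistake multiplies the total weight by
at most $3/4$. Hence $2^{-M/5}\le|\F|(3/4)^M$, and since $\log_2(4/3)>2/5$,
\[
M\le5\log_2|\F| .
\]

\textbf{Few logs.} Given the set of mistakes in a phase, one can replay the
phase without seeing the data: use the majority bit, except at a mistake, where
the bit is flipped and the weights are updated. So a phase with a given number
of checkpoints has at most
\[
\Gamma:=(nN^2+1)^{5\log_2|\F|}
\]
possible lists of graphs. The number $\Gamma$ does not depend on $b$, and
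$\ln\Gamma=O(nd\log^2(nN))$ by~\eqref{eq:experts}. Sequences of length $T$
produce at most $\Gamma^{1+T/(nb)}$ logs. We may therefore choose an integer
\[
b=O\Big(\frac1\eps\Big(d\log^2(nN)+\log\frac1\beta\Big)\Big),
\]
the same for all families $\V$, such that
$b\ge\frac8\eps(\frac1n\ln\Gamma+\ln\frac2\beta)$. Then (T1) and (T2) hold.

\textbf{The mechanism.} Run the mechanism of Theorem~\ref{thm:track} on $Q$.
Return the last graph in the log, or the empty graph if the log is empty. With
probability at least $1-\beta$, the log comes from a sequence that ends at $Q$.
Let $Q^*$ be the dataset at the last checkpoint of that sequence, or $\emptyset$
if there is none. Then $|Q\triangle Q^*|<b$. The returned graph contains all
pairs that are $30b$-strong in $Q^*$, and no pair that is weak in $Q^*$.

Set $h=31b$. A pair that is $h$-strong in $Q$ is $30b$-strong in $Q^*$, so it is
an edge. A pair with no link in $Q$ is weak in $Q^*$, as deleting
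$Q^*\setminus Q$ shows, so it is not an edge.
\end{proof}

\section{Optimizations in Low Dimensions}\label{sec:low}

When $d$ is small, we can use the regions $\NB(X)$ directly, with one vertex for
each cell. A single statistic then tests both density and connectivity. For
adjacent cells $X,Y$, form the bipartite graph with sides $P\cap\NB(X)$ and
$P\cap\NB(Y)$, in which close points are joined. A point may appear on both
sides. Let $g_P(XY)$ be the size of a maximum matching in this graph.

\begin{lemma}\label{lem:match}
Let $\tau<m$, and let $G$ be a set of adjacent pairs of cells. If $G$ contains
every pair with $g_P\ge m$ and no pair with $g_P<m-\tau$, then it satisfies (G1)
and (G2).
\end{lemma}

\begin{proof}
Assign to each core point the neighborhood of its cell. Let $x\in X$ and
$y\in Y$ be core points at distance below $\alpha$. Then $X$ and $Y$ are
adjacent, and $P\cap\B(x,\alpha)$ and $P\cap\B(y,\alpha)$ form a complete
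bipartite subgraph. So $g_P(XY)\ge m$, which gives (G1).

If $g_P(XY)\ge m-\tau>0$, then both regions hold at least $m-\tau$ points, so
all their points are relaxed core points. Any edge of the matching gives (G2).
\end{proof}

\subsection{Polynomial Time}

\begin{theorem}\label{thm:fast}
Let
$\tau=\frac{4\kappa^2}\eps\ln\frac{\kappa|\X|}\beta
=\frac{2^{O(d)}}\eps\log\frac1{\alpha\beta}$.
For every $m>\tau$, some $\eps$-DP mechanism is $(3,\tau;\beta)$-accurate and
runs in expected time $2^{O(d)}n^3$, in the Real-RAM model used in~\cite{QY}.
\end{theorem}

\begin{proof}
A point lies in at most $\kappa$ neighborhoods. It therefore affects at most
$\kappa^2$ values of $g_P$, each by at most $2$. Adding independent
$\mathrm{Lap}(2\kappa^2/\eps)$ noise to all values is thus $\eps$-DP. Keep the
pairs whose noisy value is at least $m-\tau/2$. There are at most $\kappa|\X|$
pairs, so with probability at least $1-\beta$ no noise exceeds $\tau/2$ in
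magnitude. Lemmas~\ref{lem:match} and~\ref{lem:graph} then give accuracy.

At most $n\kappa^2$ pairs involve a nonempty neighborhood, and each of their
matchings takes $O(dn^2+n^3)$ time. The other pairs have value $0$. They are
kept independently with a common probability $p_0<1/(\kappa|\X|)$, so we can
sample them without listing them, as in~\cite{CPST,QY}. Index each pair by its
lexicographically first cell and one of at most $\kappa$ offsets. Mark each
index with probability $p_0$, using geometric jumps, and keep the marked indices
that name pairs with two empty neighborhoods. This takes $O(1)$ jumps in
expectation. The graph has $2^{O(d)}n$ edges in expectation, so its components
can be listed within the stated time.
\end{proof}

\subsection{Tighter Upper Bound}

Tracking turns the factor $2^{O(d)}$ in Theorem~\ref{thm:fast} into an additive
term.

\begin{theorem}[Low Dimensions]\label{thm:low}
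There is a value $\tau=O(\frac1\eps(\Lambda+2^{O(d)}))$ such that, for every
$m>\tau$, some $\eps$-DP mechanism is $(3,\tau;\beta)$-accurate on datasets of
all sizes.
\end{theorem}

\begin{proof}
Let $R=|\X|\,2^{\kappa^3}$, $b=\lceil\frac8\eps\ln\frac{2R}\beta\rceil$ and
$\tau=4b$. The tracker has infinite capacity. Besides the current dataset $P$,
it keeps a delayed copy $P'$, initially empty. After each update, it repeats the
following step while some cell $X$ has $|(P\triangle P')\cap\NB(X)|\ge b$. It
takes the first such cell, makes $P'$ agree with $P$ on $\NB(X)$, and appends
the graph of all adjacent pairs with $g_{P'}\ge m-2b$. An empty log stands for
the empty graph, which is the graph of $P'=\emptyset$.

An update raises $|P\triangle P'|$ by at most $1$, and each entry lowers it by
at least $b$. This gives (T1). A step at $X$ can only affect pairs in which some
neighborhood meets $\NB(X)$, and there are at most $\kappa^3$ of these. So each
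graph has at most $R$ possible successors. Sequences of length $T$ produce at
most $2R^{T/b}\le2e^{\eps T/8}$ logs, which is (T2).

Once an update has been processed, $P$ and $P'$ differ by fewer than $b$ points
in every neighborhood. Hence $|g_P-g_{P'}|\le2b$ for all pairs, and the last
graph in the log meets the hypothesis of Lemma~\ref{lem:match}. Apply
Theorem~\ref{thm:track} and Lemma~\ref{lem:graph}.
\end{proof}

Theorem~\ref{thm:main} follows by using whichever of Theorems~\ref{thm:high}
and~\ref{thm:low} has the smaller $\tau$. We leave open whether $d\log^2n$ can
be lowered to $d\log n$, and whether ratio $3$ with error polynomial in $d$ and
$\log n$ can be achieved in polynomial time.

\end{document}
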